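\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ball}{\mathtt{B}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Vfar}{V_{\mathrm{far}}}
\DeclareMathOperator{\err}{err}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}
\title{On Optimal Coresets for the Fuzzy $K$-Means Problem}
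\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fuzzy $K$-means problem relaxes $K$-means by letting every point divide its membership among the clusters.
For every fixed fuzzifier $m>1$, we construct $\epsilon$-coresets of size $\cO(K/\epsilon^2)$ for this problem.
The size depends neither on the dimension nor on the number of points, and it is optimal up to a constant factor among coresets that consist of input points.
For hard $K$-means, coresets of this size are known not to exist.
We apply the construction to $(1+\epsilon)$-approximation and to insertion-only streams.
\end{abstract}

\section{Introduction}

A clustering summarizes $N$ points in $\R^D$ by $K$ representatives, called means.
In the $K$-means problem, each point pays its squared distance to the nearest mean.
In the \emph{fuzzy $K$-means} problem of Dunn and Bezdek et al.\ \cite{dunn,bezdek}, each point is shared among all means, and a constant $m>1$, the fuzzifier, controls how evenly.
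Every mean therefore affects the cost of every point, which makes the objective harder to analyse.

A coreset is a small weighted set on which every solution has almost the same cost as on the input.
The early coresets for $K$-means, by Har-Peled and Mazumdar \cite{hpm} and by Chen \cite{chen}, grow with $N$ and $D$.
Later constructions, based on sensitivity sampling \cite{ls,fl} and dimension reduction \cite{fss}, avoid both dependencies.
Cohen-Addad et al.\ \cite{clss,clsss} reached size $\tilde\cO(\min\{K^{3/2}\epsilon^{-2},K\epsilon^{-4}\})$, which plain sensitivity sampling also attains \cite{bansal}.
They suggested $\Theta(K/\epsilon^2)$ as the true bound.
Huang, Li, and Wu \cite{hlw} refuted this, and Hu et al.\ \cite{hhlx} recently showed that the upper bound is tight up to logarithmic factors for all $K$ and $\epsilon$.

Less is known about soft clustering.
There are coresets for soft Bregman clustering \cite{lucic}, and there are additive deviation bounds for a broad class of center-based objectives on bounded data \cite{paul}.
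The work closest to ours is that of Bl\"omer, Brauer, and Bujna \cite{bbb}.
They adapt Chen's construction and obtain fuzzy $K$-means coresets of size
\[ \cO\bigl(\log(N)\,(\log\log N)^2\,\epsilon^{-3}\,D\,K^{4m-1}\log(\delta^{-1})\bigr) \]
with probability $1-\delta$.
To our knowledge, this is still the best published bound.
Their analysis compares the fuzzy cost with the $K$-means cost, and the two can differ by a factor of $K^{m-1}$.
Newer techniques meet the same obstacle: this comparison only bounds the total sensitivity by $\cO(K^m)$.

\subsection{Our Result}

We show that $\cO(K\epsilon^{-2}\log(2/\delta))$ input points with integer weights suffice, and that they can be found in time $\cO(NDK\log^3(N/\delta))$ (Theorem~\ref{thm:main}).
This removes $N$ and $D$ from the size bound of \cite{bbb}, lowers $K^{4m-1}$ to $K$, and lowers $\epsilon^{-3}$ to $\epsilon^{-2}$, at the price of a poly-logarithmic factor in the runtime.
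We also show that $\Omega(K/\epsilon^2)$ input points are necessary (Theorem~\ref{thm:lower}).
So for every fixed $m>1$ the optimal size is $\Theta(K/\epsilon^2)$, which is polynomially smaller than for $K$-means.

Our construction does not start from a $K$-means solution.
The fuzzy cost of a point is a negative power of the Riesz potential generated by the means.
We compute a sampling measure that is in balance with its own potential, and compare it with arbitrary solutions by a domination principle.
This principle is a discrete form of known facts on quasi-metric kernels \cite{fnv,qv}.
The process that computes the measure is modelled on the facility location algorithms of Jain and Vazirani \cite{jv} and of Mettu and Plaxton \cite{mp}.
From \cite{clss,clsss,hlw} we take the ideas of bounding the sampling error by a Gaussian process and of subtracting the cost of a cluster's center.
We combine them with offset processes \cite{lrs} and vector contraction \cite{bm,maurer}.
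Section~\ref{sec:coresets} proves both theorems, and Section~\ref{sec:appl} revisits the two applications given in \cite{bbb}.

\section{Preliminaries}

The input is a finite set $X\subset\R^D$ with weights $w:X\to\N$ and total weight $N=\sum_{x\in X}w(x)$.
We fix $m>1$ and set $p=2/(m-1)$.
All constants, including those hidden by $\cO$ and $\lesssim$, depend on $m$ only.
We write $\ball(x,\rho)$ for the closed ball and $z_+$ for $\max\{z,0\}$.
A number is \emph{dyadic} if it equals $2^j$ for some $j\in\mathbb Z$.
Runtimes count operations on real numbers.

\begin{definition}[Fuzzy $K$-means]
A \emph{solution} is a non-empty set $M\subset\R^D$ of at most $K$ means.
Its cost is $\phi(X,w,M)=\sum_{x\in X}w(x)\phi(x,M)$, where
\[ \phi(x,M)=\min\Bigl\{\sum_{\mu\in M}\lambda_\mu^m\norm{x-\mu}^2 \Bigm| \lambda_\mu\ge0,\ \sum_{\mu\in M}\lambda_\mu=1\Bigr\} . \]
The fuzzy $K$-means problem asks for a solution of minimum cost.
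\end{definition}

\subsection{Potentials}

Inserting the optimal memberships $\lambda_\mu\propto\norm{x-\mu}^{-p}$ \cite{bezdek} gives
\begin{equation}\label{eq:cost}
\phi(x,M)=\Bigl(\sum_{\mu\in M}\norm{x-\mu}^{-p}\Bigr)^{-2/p},
\end{equation}
which is read as $0$ for $x\in M$.
Hence $\phi(x,M)$ lies between $K^{1-m}$ and $1$ times the squared distance from $x$ to $M$.
By Minkowski's inequality and $\sum\lambda_\mu^m\le1$, the function $\sqrt{\phi(\cdot,M)}$ is $1$-Lipschitz.

To smooth the potential in \eqref{eq:cost}, we give each point a radius.
On $\R^D\times[0,\infty)$ let
\[ \dd\bigl((x,a),(y,b)\bigr)=\norm{x-y}+a+b \qquad\text{and}\qquad G=\dd^{-p} . \]
The function $\dd$ is symmetric and satisfies the triangle inequality.
For a finitely supported non-negative measure $\nu$, let $G\nu(z)=\sum_uG(z,u)\nu(u)$, and let $\norm\nu$ be its total mass.
The proof of the next lemma uses Ptolemy's inequality and the weak maximum principle as in \cite[Section~3]{qv}.

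\begin{lemma}[Domination]\label{lem:dom}
Let $\xi,\nu$ be such measures, with $\xi$ supported on points of positive radius.
If $G\xi\le G\nu$ on the support of $\xi$, then $G\xi(z)\le4^pG\nu(z)$ for every $z$ of positive radius, and $\norm\xi\le4^p\norm\nu$.
\end{lemma}
\begin{proof}
Any four points satisfy
\begin{equation}\label{eq:ptolemy}
\dd(u',u)\,\dd(v,z)\le4\max\{\dd(u',v)\,\dd(u,z),\ \dd(u',z)\,\dd(u,v)\} .
\end{equation}
Indeed, by symmetry we may assume that $\dd(u',v)$ is the smallest of the four distances on the right.
Then $\dd(u',u)\le2\dd(u,v)$ and $\dd(v,z)\le2\dd(u',z)$.

Assume $\xi\ne0$ and fix $z$.
Among the non-negative measures on the support of $\xi$, let $\eta$ minimize $\frac12\ip{\eta}{G\eta}-G\eta(z)$.
A minimizer exists because $G$ is positive and finite there.
The optimality conditions say that $G\eta\ge G(\cdot,z)$ on the support of $\xi$, with equality on the support of $\eta$.
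Given any $v$, let $u'$ minimize $\dd(u,v)/\dd(u,z)$ over the support of $\eta$.
For $u$ in this support, \eqref{eq:ptolemy} gives $G(u,v)G(u',z)\le4^pG(u',u)G(v,z)$.
Summing against $\eta$ and using $G\eta(u')=G(u',z)$ yields $G\eta(v)\le4^pG(v,z)$.
Therefore
\[ G\xi(z)\le\ip{\xi}{G\eta}=\ip{\eta}{G\xi}\le\ip{\eta}{G\nu}=\ip{\nu}{G\eta}\le4^pG\nu(z) . \]
For the second claim, take $z=(0,b)$, multiply by $b^p$, and let $b\to\infty$.
\end{proof}

\subsection{Gaussian Averages}

Throughout, $g$ and $g'$ are standard Gaussian vectors.
We use three standard facts, in which the $h_\alpha$ are arbitrary real numbers.

\emph{Comparison.}
The Sudakov--Fernique inequality for processes with equal means \cite{vitale,chatterjee} states that if $\norm{f_\alpha-f_{\alpha'}}\le\norm{f'_\alpha-f'_{\alpha'}}$ for all indices $\alpha,\alpha'$, then
\begin{equation}\label{eq:sf}
\E\sup_\alpha\bigl(\ip g{f_\alpha}-h_\alpha\bigr)\le\E\sup_\alpha\bigl(\ip{g'}{f'_\alpha}-h_\alpha\bigr) .
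\end{equation}

\emph{Symmetrization.}
For independent random points $x_i$, functions $f_\alpha$, and either sign,
\begin{equation}\label{eq:sym}
\E\sup_\alpha\Bigl(\frac{\pm1}{\sqrt{2\pi}}\sum_i\bigl(f_\alpha(x_i)-\E f_\alpha(x_i)\bigr)-h_\alpha\Bigr)_+\le\E\sup_\alpha\Bigl(\sum_ig_if_\alpha(x_i)-h_\alpha\Bigr)_+ .
\end{equation}
This follows as usual from Jensen's inequality, using an independent copy of the sample, random signs, and $\E\abs{g_i}=\sqrt{2/\pi}$.

\emph{Concentration.}
Let $Z(\cF)=\sup_{f\in\cF}\abs{\ip gf}$, where $\norm f^2\le v$ for all $f\in\cF$.
Then $\Pr(Z>\E Z+u)\le e^{-u^2/(2v)}$ for $u>0$ \cite[Theorem~5.6]{blm}.
By integration, for $\theta\ge2\E Z$,
\begin{equation}\label{eq:tail}
\E\Bigl[(Z-\theta)_++\frac{(Z-\theta)_+^2}{\theta}\Bigr]\le\frac{4v}\theta\,e^{-\theta^2/(8v)} .
\end{equation}

We call $\cF\subset\R^n$ \emph{tame} if all entries of its vectors are $\cO(1)$ and $\E Z(\cF)\lesssim\sqrt n$.
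A vector that depends on parameters, such as $M$, is tame if the set of all its values is.
Operations on vectors are entrywise.
We always apply the following rules a constant number of times.

\begin{lemma}\label{lem:tame}
The following are tame, where ``bounded'' means bounded by a constant:
\begin{enumerate}
\item a fixed vector with bounded entries, and the set of monotone vectors with bounded entries;
\item $(\ip{u_i}v)_i$, for fixed $u_1,\dots,u_n$ of bounded norm and arbitrary $v$ of bounded norm;
\item all combinations $\sum_k\lambda_kf_k$ of vectors from one tame set, with $\sum_k\abs{\lambda_k}$ bounded;
\item $\psi(f,f')$, if $f,f'$ are tame and $\psi$ is bounded and $\cO(1)$-Lipschitz on the pairs of entries that occur. This covers sums, products, and maxima.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed vector, $\E\abs{\ip gf}\le\norm f$.
For monotone $f$, partial summation gives $\abs{\ip gf}\le3\norm f_\infty\max_j\abs{g_1+\dots+g_j}$, and Doob's inequality applies.
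The second claim follows from $\E\norm{\sum g_iu_i}^2=\sum\norm{u_i}^2$, and the third from the triangle inequality.
For the fourth, apply \eqref{eq:sf} with a constant multiple of the concatenation $(f,f')$, and use $\E Z(\cF)\le2\E\sup_{f\in\cF}\ip gf+\norm{f_0}$ for any $f_0\in\cF$.
\end{proof}

\section{Optimal Coresets for Fuzzy \texorpdfstring{$K$}{K}-Means}\label{sec:coresets}

\begin{definition}[Coreset]
A weighted set $(S,w_S)$ is an \emph{$\epsilon$-coreset} of $(X,w)$ if every solution $M$ satisfies $\abs{\phi(S,w_S,M)-\phi(X,w,M)}\le\epsilon\,\phi(X,w,M)$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $m>1$.
Given $(X,w)$, $K\in\N$, and $\epsilon,\delta\in(0,1)$, one can compute in time $\cO(\abs XDK\log^3(N/\delta))$ a set $S\subseteq X$ and weights $w_S:S\to\N$ such that, with probability at least $1-\delta$, $(S,w_S)$ is an $\epsilon$-coreset of $(X,w)$ and
\[ \abs S\in\cO\bigl(K\epsilon^{-2}\log(2/\delta)\bigr) . \]
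\end{theorem}

\begin{theorem}\label{thm:lower}
For all $m>1$, $K\in\N$, and $\epsilon\in(0,1/9]$, there is an unweighted set $X$ in dimension $\cO(\epsilon^{-2})$ such that every $\epsilon$-coreset $S\subseteq X$ with non-negative real weights has $\abs S\ge K/(300\epsilon^2)$.
\end{theorem}

We prove Theorem~\ref{thm:main} in two steps.
First, we assign to each point a length $\ell(x)$, whose square serves as the unit in which we measure the cost of $x$.
Second, we sample proportionally to $w(x)\ell(x)^2$.
We assume $\abs X>K$, since otherwise we can return the input.

\subsection{From Potentials to Balanced Scalings}

Given $\tau>0$ and $\ell:X\to\R_{>0}$, define the \emph{mass} $\sigma$ and its truncated potential by
\[ \sigma(x)=\frac{w(x)\ell(x)^2}\tau , \qquad P_\sigma(x,\rho)=\sum_{y\in X}\sigma(y)\min\Bigl\{1,\frac\rho{\norm{x-y}}\Bigr\}^p . \]
Let $\gamma=2^{-p-2}(1-2^{-p/2})$.
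The constants $C_0$ and $C_1=8^pC_0+1$ are fixed in the proof of Lemma~\ref{lem:scaling}.

\begin{definition}[Balanced scaling]
A triple $(\tau,\ell,Q)$ with $Q:X\to\{1,2,4,\dots\}$ is a \emph{balanced scaling} if for all $x,y\in X$ and all solutions $M$
\begin{itemize}
\item[(S1)] $\ell(y)\le2(\ell(x)+\norm{x-y})$;
\item[(S2)] $1\le P_\sigma(x,\ell(x))\le C_0$;
\item[(S3)] $\sigma(\ball(x,R\ell(x)))$ is at most $\gamma R^{p/2}$ for dyadic $1\le R<Q(x)$, and at least $\frac\gamma{16}R^{p/2}$ for $R=Q(x)$;
\item[(S4)] $\sigma(X)\le C_1K$ and $\phi(X,w,M)\ge\tau K/2$.
\end{itemize}
\end{definition}

For a solution $M$, which we omit from the notation, let
\[ V(x)=\sum_{\mu\in M}\Bigl(\frac{\ell(x)}{\norm{x-\mu}}\Bigr)^p,\qquad F(x)=\frac{\phi(x,M)}{\ell(x)^2}=V(x)^{-2/p},\qquad\Psi=\sum_{x\in X}\sigma(x)F(x) . \]
Thus $\phi(X,w,M)=\tau\Psi$.
Let $\nu$ put mass $1$ on $(\mu,0)$ for each $\mu\in M$.
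For $Y\subseteq X$, let $\sigma_Y$ put mass $\sigma(y)$ on $y^\circ=(y,\ell(y))$ for each $y\in Y$.
The upper bound in (S2) gives $G\sigma_X(y^\circ)\le C_0\ell(y)^{-p}$.
Moreover, $G\nu(y^\circ)\ge(2\ell(y))^{-p}\min\{1,V(y)\}$.
Hence, for every $u\ge1$,
\begin{equation}\label{eq:cheap}
F(y)<u^2\quad\Longrightarrow\quad G\sigma_X(y^\circ)\le C_0(2u)^p\,G\nu(y^\circ) .
\end{equation}

Algorithm~\ref{alg:grow} doubles the length of each point until the point sees enough mass.
To save time, it evaluates potentials on a sparse random estimate $\hat\sigma$ of $\sigma$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Growing Lengths}}\label{alg:grow}
\KwIn{$(X,w)$, $K$, $\tau$, $\delta$}
$L\gets\mathbf c\log(N/\delta)$ for a large constant $\mathbf c$; $\rho\gets\sqrt{\tau/N}$; $\ell\gets0$; $\hat\sigma\gets0$; all points are active\;
\While{some point is active}{
  $\ell(x)\gets\rho$ for all active $x$; let $\Delta(x)$ be the resulting increase of $\sigma(x)$\;
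  \lIf{$\sigma(X)>C_1K$}{abort}
  For each $x$ independently, round $L\Delta(x)$ without bias to an adjacent integer $k$ and add $k/L$ to $\hat\sigma(x)$\;
  Deactivate all active $x$ with $P_{\hat\sigma}(x,\rho)\ge3$, and then double $\rho$\;
}
$Q(x)\gets$ the least dyadic $R\ge1$ with $\hat\sigma(\ball(x,R\ell(x)))\ge\frac\gamma4R^{p/2}$, for all $x$\;
\Return{$(\tau,\ell,Q)$}\;
\end{algorithm}

\begin{lemma}\label{lem:scaling}
With probability at least $1-\delta/2$, a balanced scaling can be computed in time $\cO(\abs XDK\log^3(N/\delta))$.
\end{lemma}
\begin{proof}
Farthest-first traversal \cite{gonzalez} finds a number $d>0$ and $K+1$ input points at pairwise distance at least $d$, such that the balls of radius $d$ around the first $K$ of them cover $X$.
Every solution is at distance at least $d/2$ from one of the $K+1$ points.
So it costs at least $\tau_0K$, where $\tau_0=K^{-m}d^2/4$.
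We run Algorithm~\ref{alg:grow} for $\tau=\tau_0,2\tau_0,\dots$, up to the first value that is at least $Nd^2$, and return the result of the first run that does not abort.
There are $\cO(\log N)$ runs.
Each has $\cO(\log N)$ rounds, because an active point has mass at least $\rho^2/\tau$.
We name each round by its value of $\rho$.

\emph{Accuracy of $\hat\sigma$.}
Fix $h:X\to[0,1]$ and write $\sigma(h)=\sum_x\sigma(x)h(x)$.
Given the earlier rounds, $\Delta$ is fixed, and each rounded value is a sum of independent Bernoulli variables of total mean $L\Delta(x)$.
Hence $\exp(L(\lambda\hat\sigma(h)-(e^\lambda-1)\sigma(h)))$ is a supermartingale over the completed rounds, for $\lambda=\pm1$.
By Markov's inequality, after any given round,
\begin{equation}\label{eq:est}
\hat\sigma(h)\le2\sigma(h)+\gamma/8\qquad\text{and}\qquad\sigma(h)\le2\hat\sigma(h)+\gamma/8
\end{equation}
fail with probability at most $2e^{-L\gamma/16}$.
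We need \eqref{eq:est} for the indicators of balls centered in $X$, and for the functions $\min\{1,\rho/\norm{x-\cdot}\}^p$ with $x\in X$ and $\rho$ a possible round.
These are $N^{\cO(1)}$ functions on $X$.
So with probability $1-\delta/2$, \eqref{eq:est} holds for all of them in all rounds of all runs, and we assume this from now on.
Then $\hat\sigma$ is supported on $\cO(KL)$ points.
A round takes time $\cO(\abs XDKL)$, and so does testing one value of $R$ for all points.
This gives the claimed runtime, and we stop if it is exceeded.

\emph{(S1) holds whenever $\ell$ has been updated.}
Suppose $\rho:=\ell(y)/2>\ell(x)+\norm{x-y}$.
Then $x$ was deactivated in round $\ell(x)$, whereas $y$ survived the later round $\rho$.
Every $z$ satisfies $\norm{y-z}\le\rho\max\{1,\norm{x-z}/\ell(x)\}$, and $\hat\sigma$ never decreases.
So $P_{\hat\sigma}(y,\rho)\ge P_{\hat\sigma}(x,\ell(x))\ge3$ in round $\rho$, a contradiction.

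\emph{So does the upper bound in (S2).}
Let $\sigma^\rho$ be the mass in round $\rho$, and let $y$ be active in that round.
In the first round the total mass is $1$.
In later rounds, \eqref{eq:est} gives $P_{\sigma^{\rho/2}}(y,\rho/2)\le7$, and $\sigma^\rho\le4\sigma^{\rho/2}$.
In both cases $P_{\sigma^\rho}(y,\rho)\le C':=28\cdot2^p$.

Now let $\ell(x)=\rho$.
The points $y$ with $\ell(y)\le2\rho$ contribute at most $4C'$ to $P_\sigma(x,\rho)$.
Consider the points $y$ with $\ell(y)=\rho'=2^j\rho$ for some $j\ge2$, and let $y_0$ be the one closest to $x$.
By (S1) they satisfy $\norm{x-y}\ge\rho'/4$, and hence $\max\{\rho',\norm{y-y_0}\}\le4\norm{x-y}$.
So they contribute at most $(4\rho/\rho')^pP_{\sigma^{\rho'}}(y_0,\rho')\le2^{(2-j)p}C'$.
Summing over $j$ defines $C_0$.

\emph{(S4).}
If $\tau\ge Nd^2$, all lengths are at least $d$.
Then each of the $K$ covering balls has mass at most $C_0$, and the run does not abort.
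Thus some run returns, and it has $\sigma(X)\le C_1K$.
If its parameter is $\tau=\tau_0$, we are done.
Otherwise, consider the run with parameter $\tau/2$ at the moment it aborts.
For any solution, let $Y=\{y\mid F(y)<1\}$.
By \eqref{eq:cheap} and Lemma~\ref{lem:dom}, $\sigma(Y)\le8^pC_0K$.
Hence the solution costs at least $\frac\tau2\sigma(X\setminus Y)\ge\tau K/2$.

\emph{The remaining conditions.}
The lower bound in (S2) follows from the deactivation rule and \eqref{eq:est}.
Also by \eqref{eq:est}, a value $R$ that fails the test for $Q(x)$ satisfies the upper bound in (S3), and one that passes it satisfies the lower bound.
Some $R$ passes, because otherwise
\begin{equation}\label{eq:inner}
P_\sigma(x,\ell(x))\le\sum_{R=1,2,4,\dots}(2/R)^p\,\gamma R^{p/2}=\frac14 .
\end{equation}
Finally, $Q(x)^{p/2}\lesssim K$, so only $\cO(\log N)$ values of $R$ are tested.
\end{proof}

\subsection{From Balanced Scalings to Coresets}

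Fix a balanced scaling.
We call $Q(x)$ the \emph{class} of $x$ and $r(x)=Q(x)\ell(x)$ its \emph{reach}.
By (S3) and the computation in \eqref{eq:inner}, most of the potential at $x$ originates beyond half its reach:
\begin{equation}\label{eq:outer}
\sum_{y:\ \norm{x-y}>r(x)/2}\sigma(y)\norm{x-y}^{-p}\ge\tfrac12\ell(x)^{-p}\qquad\text{if }Q(x)\ge2 .
\end{equation}

\paragraph{Cells}
We partition each class $Q$ separately, scanning its points by increasing $\ell$.
A point $x$ joins the group of an earlier leader within distance $2r(x)$ if there is one.
Otherwise it becomes the leader of a new group.
We then cut each group, in the order of the scan, into consecutive \emph{cells}, closing a cell as soon as its mass reaches $Q^{p/2}$.
For a cell $T$, let $Q_T$ be its class, $a_T$ its first point, and $b_T=Q_T^{p/3}$ its \emph{budget}.
A single point has mass at most $C_0$, so
\begin{equation}\label{eq:cell}
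\sigma(T)\lesssim Q_T^{p/2}\qquad\text{and}\qquad\norm{x-a_T}\le4r(x)\quad\text{for all }x\in T .
\end{equation}
If $T$ is the first cell of its group, let $Y_T=X\cap\ball(a_T,r(a_T))$.
Otherwise let $Y_T$ be the preceding cell.
In both cases $\sigma(Y_T)\gtrsim Q_T^{p/2}$, and $Y_T\subseteq\ball(x,4r(x))$ for every $x\in T$.
The balls of the leaders of one class are disjoint, so a point lies in at most two sets $Y_T$ per class.
Since $\sum_QQ^{-p/6}\lesssim1$, every $h:X\to\R_{\ge0}$ satisfies
\begin{equation}\label{eq:budget}
\sum_Tb_T\min_{y\in Y_T}h(y)\lesssim\sum_{y\in X}\sigma(y)h(y) .
\end{equation}
In particular $\sum_Tb_T\lesssim K$, and there are $\cO(K)$ cells.

\paragraph{Charging Cells and Means to the Cost}
We now show that a solution must pay for every region in which its potential is low.
For $R,t>0$ let
\[ V_R(x)=\sum_{\mu\in M}\max\Bigl\{\frac{\norm{x-\mu}}{\ell(x)},R\Bigr\}^{-p},\qquad\Vfar(x)=V_{Q(x)/16}(x) , \]
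and let $E_t=\{x\in X\mid t^p\Vfar(x)<1\}$.
We abbreviate $\bar t=\max\{t,1\}$ and $\bar R=\max\{R,1\}$.

\begin{lemma}\label{lem:charge}
For every solution $M$ there are numbers $\beta_t\ge0$ with $\int_0^\infty\beta_t\,t\,dt\lesssim\Psi$ such that for all $t>0$
\begin{itemize}
\item[(a)] the cells that meet $E_t$ have total budget $\cO(\beta_t)$;
\item[(b)] the set $\bigcup_{x\in E_t}\ball(x,r(x))$ contains $\cO(\beta_t/\bar t^{\,p})$ means.
\end{itemize}
Moreover, $\sum_Tb_TF(a_T)\lesssim\Psi$.
\end{lemma}
\begin{proof}
Let $t_0$ be a large constant.
For $t\le t_0$ set $\beta_t=K$, so that (a) and (b) are immediate.
For $t>t_0$ set $\beta_t=\sigma(W)$, where $W=\{y\mid F(y)\ge(t/t_0)^2\}$.
The integral is at most $t_0^2(K+\Psi)/2$, and $K\le2\Psi$ by (S4).

Fix $t>t_0$ and $x\in E_t$, and write $x^*=(x,r(x))$.
By the definition of $E_t$,
\begin{equation}\label{eq:low}
G\nu(x^*)\le(t\ell(x))^{-p} .
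\end{equation}
By (S1), $\dd(x^*,y^\circ)\le3\norm{x-y}+r(x)+2\ell(x)$.
Using (S2) if $Q(x)=1$, and \eqref{eq:outer} otherwise, we get $G\sigma_X(x^*)\ge\frac12(7\ell(x))^{-p}$.
On the other hand, \eqref{eq:cheap}, Lemma~\ref{lem:dom}, and \eqref{eq:low} give
\[ G\sigma_{X\setminus W}(x^*)\le C_0(8t/t_0)^p\,G\nu(x^*)\le C_0(8/t_0)^p\ell(x)^{-p} . \]
For large $t_0$, it follows that $G\sigma_W(x^*)\gtrsim\ell(x)^{-p}$ for all $x\in E_t$.
By Lemma~\ref{lem:dom} again, every measure $\xi$ on $\{x^*\mid x\in E_t\}$ that satisfies $G\xi(x^*)\lesssim\ell(x)^{-p}$ on this set has mass $\cO(\beta_t)$.
We apply this twice.

For (a), choose $x_T\in T\cap E_t$ in each cell that meets $E_t$, and let $\xi$ put mass $b_T$ on $x_T^*$.
For all $y\in Y_T$ we have $G(x^*,x_T^*)\le4^p(\norm{x-y}+\ell(x))^{-p}$.
So \eqref{eq:budget} and (S2) give $G\xi(x^*)\lesssim\ell(x)^{-p}$.

For (b), choose for each mean $\mu$ in question a point $x_\mu\in E_t$ with $\norm{x_\mu-\mu}\le r(x_\mu)$, and add mass $t^p$ to $\xi$ at $x_\mu^*$.
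Then $G(x^*,x_\mu^*)\le G(x^*,(\mu,0))$, so \eqref{eq:low} gives $G\xi(x^*)\le\ell(x)^{-p}$.

Finally, $F(a_T)>t^2$ implies $a_T\in E_t$, because $\Vfar\le V$.
Integrating (a) against $2t\,dt$ proves the last claim.
\end{proof}

\paragraph{Sampling}
Algorithm~\ref{alg:core} stratifies the sample along the order of each cell.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Stratified Sampling}}\label{alg:core}
\KwIn{$(X,w)$, $K$, $\epsilon$, $\delta$}
$\Lambda\gets\sqrt{\ln(4/\delta)}$; $q\gets\mathbf q\Lambda^2/\epsilon^2$ for a large constant $\mathbf q\ge1$\;
\lIf{$\abs X\le qK$}{\Return{$(X,w)$}}
Compute a balanced scaling and its cells, and let $\omega(x)=\lfloor\tau/(q\ell(x)^2)\rfloor$\;
$w_S(x)\gets w(x)$ if $\omega(x)=0$, and $w_S(x)\gets0$ otherwise\;
\ForEach{cell $T$}{
  Give the points $x\in T$ with $\omega(x)\ge1$, in order, consecutive intervals of length $w(x)/\omega(x)$, starting at $0$\;
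  Draw a uniform position from each interval $[j,j+1)$, $j\in\mathbb Z$, that overlaps these, independently\;
  For each position in the interval of a point $x$, add $\omega(x)$ to $w_S(x)$\;
}
\Return{$w_S$ and its support $S$}\;
\end{algorithm}

If $\omega(x)\ge1$, then $c(x):=q\ell(x)^2\omega(x)/\tau$ lies in $[1/2,1]$, and $x$ is hit $w(x)/\omega(x)\le2q\sigma(x)$ times in expectation.
A cell $T$ receives at most $2q\sigma(T)+1\lesssim qQ_T^{p/2}$ draws, and there are $\cO(qK)$ draws in total.
Let $x_i$ be the point hit by draw $i$.
A draw that hits no point contributes $0$ to all sums and is omitted from all vectors.
Then
\begin{equation}\label{eq:err}
\phi(S,w_S,M)-\phi(X,w,M)=\frac\tau q\err(F),\qquad\err(f):=\sum_i\bigl(c(x_i)f(x_i)-\E[c(x_i)f(x_i)]\bigr) .
\end{equation}
Our goal is $\abs{\err(F)}\lesssim\Lambda\sqrt q\,\Psi$ for all $M$.
No constant below depends on $\mathbf q$.
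The cost is continuous in the means, so it suffices to consider solutions with rational coordinates, and all suprema over $M$ are then measurable.

Let $\rho_T=\sqrt{\phi(a_T,M)}$.
We call $x\in T$ \emph{remote} if $8r(x)\le\rho_T$, and write $\chi$ for the indicator of the remote points.
They form a prefix of each cell.
For $x\in T$ we split $F=F_0+F_1+F_2$, where
\[ F_0(x)=\chi(x)\frac{\rho_T^2}{\ell(x)^2},\qquad F_1(x)=\chi(x)\frac{\phi(x,M)-\rho_T^2}{\ell(x)^2},\qquad F_2(x)=(1-\chi(x))F(x) . \]

Set $\theta_T=\mathbf a\Lambda\sqrt q\,b_T$ for a large constant $\mathbf a$.
Given the sample, let $\cF$ be a tame set indexed by the draws of $T$, and let $Z=Z(\cF)$.
By \eqref{eq:tail} with $v\lesssim qQ_T^{p/2}$, and since $\Lambda\ge1$,
\begin{equation}\label{eq:celltail}
Q_T^2\,\E_g\Bigl[(Z-\theta_T)_++\frac{(Z-\theta_T)_+^2}{\theta_T}\Bigr]\lesssim\sqrt q\,Q_T^{2+p/6}e^{-\Lambda^2Q_T^{p/6}}\lesssim\sqrt q\,e^{-\Lambda^2} .
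\end{equation}
When we work inside one cell, we write $r_i=r(x_i)$, $\chi_i=\chi(x_i)$, $u_i=(x_i-a_T)/r_i$, and $\mu-a_T=d_\mu v_\mu$ with $d_\mu\ge0$ and $\norm{v_\mu}=1$.
The $r_i$ are non-decreasing, and $\norm{u_i}\le4$.

\paragraph{Remote Points}

\begin{lemma}\label{lem:remote}
For every sample and every solution, $\abs{\err(F_0)}\lesssim\Psi$.
Moreover, for some constant $C$,
\[ \E\sup_M\Bigl(\sum_ig_ic(x_i)F_1(x_i)-C\Lambda\sqrt q\,\Psi\Bigr)_+\lesssim\sqrt q\,Ke^{-\Lambda^2} . \]
\end{lemma}
\begin{proof}
Along the intervals of a cell $T$, the function $cF_0=(q/\tau)\rho_T^2\,\omega\chi$ is non-increasing and lies in $[0,F(a_T)]$.
Extend it by $0$.
On each unit interval, its sampled value differs from its average by at most its decrease over that interval.
So $T$ contributes at most $F(a_T)$ to $\abs{\err(F_0)}$, and Lemma~\ref{lem:charge} gives the first claim.

For the second, fix the sample and a cell $T$, and consider the solutions for which $T$ has a remote point.
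Then $\rho:=\rho_T>0$ and $Q_T\le\sqrt{F(a_T)}$.
By \eqref{eq:cost}, $\sum_\mu(\rho/d_\mu)^p=1$, so $d_\mu\ge\rho$.
The vector $y_i=\chi_ir_i/\rho=\chi_i\min\{1,r_i/\rho\}$ is a product of monotone vectors and thus tame.
Consider
\[ e_{\mu,i}=\chi_i\Bigl(\frac{\norm{x_i-\mu}^2}{d_\mu^2}-1\Bigr)=y_i\Bigl(y_i\frac{\rho^2}{d_\mu^2}\norm{u_i}^2-2\frac\rho{d_\mu}\ip{u_i}{v_\mu}\Bigr) . \]
This is $y$ times a tame vector.
Its entries lie in $[-3/4,5/4]$, because remote points are within distance $\rho/2$ of $a_T$.
With $\psi_k(z)=(1+z)^{-k}-1$, we have
\[ \chi_i\Bigl(\frac{\phi(x_i,M)}{\rho^2}-1\Bigr)=\psi_{2/p}\Bigl(\sum_{\mu\in M}(\rho/d_\mu)^p\,\psi_{p/2}(e_{\mu,i})\Bigr) . \]
Both functions are evaluated on fixed compact subintervals of $(-1,\infty)$, on which $\psi_k(z)/z$ is bounded and Lipschitz.
By Lemma~\ref{lem:tame}, they preserve the property of being $y$ times a tame vector, and so does the convex combination.
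Hence the left side equals $y_if_i$ with $f$ tame, and
\[ c(x_i)F_1(x_i)=Q_T\sqrt{F(a_T)}\cdot c(x_i)\frac{\ell(a_T)}{\ell(x_i)}\chi_if_i . \]
The vector after the dot ranges over a tame set $\cF$.
With $Z=Z(\cF)$, the cell contributes at most
\[ Q_T\sqrt{F(a_T)}\,Z\le2\theta_TF(a_T)+Q_T^2(Z-\theta_T)_+^2/\theta_T \]
to the Gaussian sum.
The first terms add up to $\cO(\Lambda\sqrt q\,\Psi)$ by Lemma~\ref{lem:charge}.
The second terms do not depend on $M$, and \eqref{eq:celltail} bounds the expectation of each of these $\cO(K)$ terms.
\end{proof}

\paragraph{Far Means}
We will decompose $F_2$ into levels $t$, using the identity
\begin{equation}\label{eq:layer}
F(x)=2m\int_0^\infty\bigl(1-t^pV(x)\bigr)_+\,t\,dt .
\end{equation}
On each level, we treat $\Vfar$ and $V-\Vfar$ separately.
Inside a cell, the first part is no more complex for $K$ means than for one.

\begin{lemma}\label{lem:far}
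Fix the sample, a cell $T$, and $t>0$.
Then the vector $A_i=(1-\chi_i)(1-t^p\Vfar(x_i))_+$, indexed by the draws of $T$, is tame.
\end{lemma}
\begin{proof}
Let $\alpha_{\mu,i}=r_i/(r_i+d_\mu)\in(0,1]$, which is non-decreasing in $i$, and let
\[ z_{\mu,i}=\max\bigl\{\norm{\alpha_{\mu,i}u_i-(1-\alpha_{\mu,i})v_\mu},\ \alpha_{\mu,i}/16\bigr\} . \]
Then $t^p\Vfar(x_i)=\sum_\mu(t\alpha_{\mu,i}/Q_T)^pz_{\mu,i}^{-p}$.
The norm is at least $1-5\alpha_{\mu,i}$, so $1/81\le z_{\mu,i}\le4$.
Expanding the squared norm shows that $z_\mu^2$ is tame, and hence so is $z_\mu^{-p}$.

Let $J$ be the prefix of draws with $\sum_\mu(t\alpha_{\mu,i}/Q_T)^p\le4^p$.
Outside $J$ we have $A_i=0$, so we may assume that $J$ has a last element $j$.
Then
\[ \mathbf 1_J(i)\,t^p\Vfar(x_i)=\sum_{\mu\in M}\Bigl(\frac{t\alpha_{\mu,j}}{Q_T}\Bigr)^p\cdot\mathbf 1_J(i)\min\Bigl\{1,\frac{\alpha_{\mu,i}}{\alpha_{\mu,j}}\Bigr\}^pz_{\mu,i}^{-p} . \]
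This is a combination of vectors from one tame set, with coefficients of sum at most $4^p$.
So it is tame, and so is $A=(1-\chi)(\mathbf 1_J-\mathbf 1_Jt^p\Vfar)_+$.
\end{proof}

\paragraph{Near Means}
A mean can be near many cells, so we analyse $V-\Vfar$ without reference to cells.
Let $\kappa(z)=\max\{z,1/4\}^{-p/2}-\max\{z,1\}^{-p/2}$.
This function is non-negative, bounded, and Lipschitz, and it vanishes for $z\ge1$.
For dyadic $R$ let
\[ \kappa_R(x,\mu)=\kappa\Bigl(\frac{\norm{x-\mu}^2}{R^2\ell(x)^2}\Bigr)\quad\text{if }R\le Q(x)/16 , \]
and $\kappa_R(x,\mu)=0$ otherwise.
In the first case, $\sum_{\mu\in M}\kappa_R(x,\mu)=R^p(V_{R/2}(x)-V_R(x))$.

\begin{lemma}\label{lem:onescale}
If $\kappa_R(x,\mu)>0$ and $\kappa_R(x',\mu)>0$, then $\ell(x')\lesssim\ell(x)$.
\end{lemma}
\begin{proof}
Assume $\ell(x')\ge\ell(x)$, so that $\norm{x-x'}\le2R\ell(x')$.
If $R\le1/8$, then (S1) gives $\ell(x')\le4\ell(x)$.
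Otherwise $1\le4R<Q(x')$ and $Q(x)\ge16R\ge4$, and we consider the sum in \eqref{eq:outer}.
By (S3), the points of $\ball(x',4R\ell(x'))$ contribute at most $\gamma(4R)^{p/2}(8R\ell(x))^{-p}\le\frac14\ell(x)^{-p}$.
All other points $y$ have $\norm{x-y}\ge\norm{x'-y}/2>\ell(x')/2$.
By (S2), they contribute at most $2^pC_0\ell(x')^{-p}$.
Hence $\ell(x)^{-p}\le2^{p+2}C_0\ell(x')^{-p}$.
\end{proof}

Given the sample and $R$, let $I(\mu)=\{i\mid\kappa_R(x_i,\mu)>0\}$.
We partition $\{\mu\in\R^D\mid I(\mu)\ne\emptyset\}$ into \emph{$R$-patches} greedily.
Take an unassigned $\mu_0$ with $\abs{I(\mu_0)}$ largest.
The next patch $\Pi$ consists of all unassigned $\mu$ for which $I(\mu)$ meets $I_\Pi:=I(\mu_0)$.
The sets $I_\Pi$ are disjoint, so the process ends, and it depends on neither $M$ nor $t$.
Let $J_\Pi=\bigcup_{\mu\in\Pi}I(\mu)$.
By at most three applications of Lemma~\ref{lem:onescale}, any two lengths $\ell(x_i)$ with $i\in J_\Pi$ agree up to a constant factor.
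By the triangle inequality, there is thus a constant $C_2\ge1$ with
\begin{equation}\label{eq:patch}
\Pi\cup\{x_j\mid j\in J_\Pi\}\subseteq\ball(x_i,C_2R\ell(x_i))\qquad\text{for all }i\in J_\Pi .
\end{equation}
Let $Z_\Pi=\sup_{\mu\in\Pi}\abs{\sum_ig_i\kappa_R(x_i,\mu)}$, and let $\vartheta_R=\mathbf b\Lambda\sqrt q\,\bar R^{3p/4}$ for a large constant $\mathbf b$.

\begin{lemma}\label{lem:near}
For every dyadic $R$, the $R$-patches satisfy $\E\sum_\Pi(Z_\Pi-\vartheta_R)_+\lesssim\sqrt q\,Ke^{-\Lambda^2\bar R^{p/2}}$.
\end{lemma}
\begin{proof}
Fix the sample, and choose an index $j\in I_\Pi$ for each patch $\Pi$.
Let $n_j$ be the number of draws that hit $\ball(x_j,C_2R\ell(x_j))$, so that $\abs{J_\Pi}\le n_j$.
For $i\in J_\Pi$ and $\mu\in\Pi$,
\[ \frac{\norm{x_i-\mu}^2}{R^2\ell(x_i)^2}=\frac{\ell(x_j)^2}{\ell(x_i)^2}\,\Bigl\lVert\frac{x_i-x_j}{R\ell(x_j)}-\frac{\mu-x_j}{R\ell(x_j)}\Bigr\rVert^2 . \]
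By \eqref{eq:patch} and Lemma~\ref{lem:tame}, this vector is tame, and so is its image under $\kappa$.
Hence $\E_gZ_\Pi\lesssim\sqrt{n_j}$.
Let $n^*=C_3q\bar R^p$ for a large constant $C_3$, chosen before $\mathbf b$.

First consider the patches with $n_j\le n^*$.
By the greedy choice, $\abs{I(\mu)}\le\abs{I_\Pi}\le n^*$ for all $\mu\in\Pi$.
So \eqref{eq:tail} applies with $v=4^p\abs{I_\Pi}$ and gives
\[ \E_g(Z_\Pi-\vartheta_R)_+\lesssim\frac{\abs{I_\Pi}}{\sqrt q}\,e^{-\Lambda^2\bar R^{p/2}} . \]
Since $\sum_\Pi\abs{I_\Pi}\lesssim qK$, these patches satisfy the claimed bound.

Different patches have different indices $j$.
So the other patches contribute at most a constant times $\sum_jn_j\mathbf 1[n_j>n^*]\le\sum_je^{2n_j-n^*}$, where $j$ ranges over all draws.
Given $x_j$, the number $n_j-1$ is a sum of independent Bernoulli variables.
Its mean is at most $2q$ times the mass of the ball, which is at most $C_0(C_2\bar R)^p$ by (S2).
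Thus $\E e^{2n_j}\le e^{\cO(q\bar R^p)}$.
For large $C_3$, the expected contribution is therefore $\cO(qKe^{-2q\bar R^p})$.
This suffices because $q\ge\Lambda^2\ge1$.
\end{proof}

\paragraph{Coreset Proof}
We combine the last three lemmas level by level.

\begin{lemma}\label{lem:rest}
For some constant $C$,
\[ \E\sup_M\Bigl(\sum_ig_ic(x_i)F_2(x_i)-C\Lambda\sqrt q\,\Psi\Bigr)_+\lesssim\sqrt q\,Ke^{-\Lambda^2} . \]
\end{lemma}
\begin{proof}
Fix the sample and $t>0$.
Let $H_i=(1-\chi_i)(1-t^pV(x_i))_+$, and let $A$ be as in Lemma~\ref{lem:far}, now indexed by all draws.
For dyadic $R\ge t$ define, with the sets $I(\mu)$ that belong to $R$,
\[ M_R=\{\mu\in M\mid t^pV_R(x_i)<1\text{ for some }i\in I(\mu)\},\qquad B_{R,i}=\Bigl(\frac tR\Bigr)^p\sum_{\mu\in M_R}\kappa_R(x_i,\mu) . \]
Only finitely many $B_R$ are non-zero.
A mean within distance $R\ell(x)$ of $x$ contributes $R^{-p}$ to $V_R(x)$.
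Hence
\begin{equation}\label{eq:sat}
R<t\ \text{ and }\ t^pV_R(x)<1\quad\Longrightarrow\quad V_R(x)=V(x) .
\end{equation}

\emph{Linearization.}
We claim that $H=(A-\sum_{R\ge t}B_R)_+$.
If $A_i=0$, both sides vanish at $i$.
Otherwise $A_i=1-t^pV_R(x_i)$ for $R=Q(x_i)/16$, and we subtract the $B_{R,i}$ in order of decreasing $R$.
As long as $t^pV_R(x_i)<1$, the set $M_R$ contains every mean with $\kappa_R(x_i,\mu)>0$.
So the subtraction turns $1-t^pV_R(x_i)$ into $1-t^pV_{R/2}(x_i)$.
If this value ever becomes non-positive, both sides vanish.
If not, we end at some $R<t$, and \eqref{eq:sat} proves the claim.

Let $s=\min\{1,p/8\}$.
By the claim, the Cauchy--Schwarz inequality, and $\sum_{R\ge t}(t/R)^{2s}\lesssim1$, the vector $(c(x_i)H_i)_i$ is an $\cO(1)$-Lipschitz function of the concatenation of $A$ and the vectors $(R/t)^sB_R$.
This function maps $0$ to $0$.
We apply \eqref{eq:sf} with one extra index, for which both vectors and the offset are $0$.
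For a constant $C_4$ and arbitrary offsets $h_M$, this gives
\begin{equation}\label{eq:contract}
\E_g\sup_M\Bigl(\sum_ig_ic(x_i)H_i-C_4h_M\Bigr)_+\le C_4\,\E_g\sup_M\Bigl(\ip gA+\sum_{R\ge t}\Bigl(\frac Rt\Bigr)^s\ip{g^R}{B_R}-h_M\Bigr)_+ ,
\end{equation}
where the $g^R$ are independent copies of $g$.

\emph{The far term.}
A point that is not remote has $\sqrt{\phi(x,M)}\le\rho_T+4r(x)<12r(x)$.
So for $t\ge12Q_T$ it has $t^pV(x)>1$, and by \eqref{eq:sat} it lies outside $E_t$.
Hence $A$ vanishes on $T$ unless $t<12Q_T$ and $T$ meets $E_t$.
Let $Z_{T,t}=Z(\cF)$ for the tame set $\cF$ of Lemma~\ref{lem:far}.
Lemma~\ref{lem:charge}(a) gives
\[ \ip gA\le\cO(\Lambda\sqrt q\,\beta_t)+\sum_{T:\ 12Q_T>t}(Z_{T,t}-\theta_T)_+ . \]

\emph{The near terms.}
Let $\mu\in M_R$, and let $i\in I(\mu)$ satisfy $t^pV_R(x_i)<1$.
Since $R\le Q(x_i)/16$, we have $x_i\in E_t$ and $\norm{x_i-\mu}\le r(x_i)$.
So $\abs{M_R}\lesssim\beta_t/\bar t^{\,p}$ by Lemma~\ref{lem:charge}(b).
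By \eqref{eq:patch}, every mean in the patch of $\mu$ contributes at least $(C_2R)^{-p}$ to $V_R(x_i)$.
So no patch contains more than $(C_2R/t)^p$ elements of $M_R$.
With $Z_\Pi$ formed from $g^R$, we obtain
\[ \ip{g^R}{B_R}\le\Bigl(\frac tR\Bigr)^p\abs{M_R}\,\vartheta_R+C_2^p\sum_{R\text{-patches }\Pi}(Z_\Pi-\vartheta_R)_+ . \]
Since $\bar R/\bar t\le R/t$, the first summand is $\cO((t/R)^{p/4}\Lambda\sqrt q\,\beta_t)$.
After multiplication by $(R/t)^s$, these summands add up to $\cO(\Lambda\sqrt q\,\beta_t)$.

\emph{Integration.}
Let $h_M$ be a large constant times $\Lambda\sqrt q\,\beta_t$.
Then the supremum on the right of \eqref{eq:contract} is at most
\[ \Xi_t=\sum_{T:\ 12Q_T>t}(Z_{T,t}-\theta_T)_++C_2^p\sum_{R\ge t}\Bigl(\frac Rt\Bigr)^s\sum_{R\text{-patches }\Pi}(Z_\Pi-\vartheta_R)_+ . \]
By \eqref{eq:layer}, $F_2(x_i)=2m\int_0^\infty H_i\,t\,dt$, and by Lemma~\ref{lem:charge}, $\int_0^\infty h_M\,t\,dt\lesssim\Lambda\sqrt q\,\Psi$.
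We move the supremum and the positive part inside the integral.
For large $C$, the expectation in the lemma is then at most a constant times
\[ \int_0^\infty\E[\Xi_t]\,t\,dt\lesssim\sum_T\sqrt q\,e^{-\Lambda^2}+\sum_{R\text{ dyadic}}R^2\sqrt q\,Ke^{-\Lambda^2\bar R^{p/2}}\lesssim\sqrt q\,Ke^{-\Lambda^2} . \]
Here we used \eqref{eq:celltail}, Lemma~\ref{lem:near}, and $\int_0^R(R/t)^s\,t\,dt\le R^2$.
\end{proof}

\begin{lemma}\label{lem:correct}
Given a balanced scaling, Algorithm~\ref{alg:core} returns an $\epsilon$-coreset with probability at least $1-\delta/4$.
\end{lemma}
\begin{proof}
The draws are independent, and $F_1$, $F_2$, and $\Psi$ do not depend on them.
By \eqref{eq:sym} and Lemmas~\ref{lem:remote} and~\ref{lem:rest}, there is a constant $C$ with
\[ \E\sup_M\bigl(\abs{\err(F_1)}+\abs{\err(F_2)}-C\Lambda\sqrt q\,\Psi\bigr)_+\le C\sqrt q\,Ke^{-\Lambda^2} . \]
By Markov's inequality, the supremum exceeds $C\sqrt q\,K$ with probability at most $e^{-\Lambda^2}=\delta/4$.
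Otherwise, $K\le2\Psi$ and $\abs{\err(F_0)}\lesssim\Psi$ give $\abs{\err(F)}\lesssim\Lambda\sqrt q\,\Psi$ for all $M$.
By \eqref{eq:err}, the relative error is then $\cO(\Lambda/\sqrt q)$, which is at most $\epsilon$ for large $\mathbf q$.
\end{proof}

\paragraph{Size and Runtime}
A point with $\omega(x)=0$ has mass more than $1/q$, so there are at most $C_1qK$ such points.
Together with the $\cO(qK)$ draws, this gives $\abs S\in\cO(K\epsilon^{-2}\log(2/\delta))$.
All weights are integers.
There are $\cO(K)$ leaders, so the cells are found in time $\cO(\abs X(DK+\log\abs X))$.
Sampling takes time $\cO(\abs X)$, because $qK<\abs X$.
Theorem~\ref{thm:main} now follows from Lemmas~\ref{lem:scaling} and~\ref{lem:correct}.

\subsection{A Matching Lower Bound}

We use simplices, distant copies, and opposite queries, all of which appear in lower bounds for $K$-means \cite{clss,hlw,hhlx}.
With a single mean per copy, the fuzzifier has almost no effect.

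\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor(9\epsilon)^{-2}\rfloor\ge1/(162\epsilon^2)$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$.
Let $X=\{o_k+e_i\mid k\le K,\ i\le n\}$ for points $o_1,\dots,o_K$ that are far apart.
Given an $\epsilon$-coreset $(S,w_S)$ with $S\subseteq X$, define
\[ v_k=\frac1{\sqrt n}\sum_{i:\ o_k+e_i\notin S}e_i,\qquad M^\pm=\{o_k\pm v_k\mid k\le K\},\qquad f^\pm(o_k+e_i)=\norm{e_i\mp v_k}^2\le4 . \]
If the $o_k$ are far enough apart in terms of $K$, $m$, and $\epsilon$, then \eqref{eq:cost} gives $(1-\epsilon)f^\pm(x)\le\phi(x,M^\pm)\le f^\pm(x)$ for all $x\in X$.
The difference $f^--f^+$ is $0$ on $S$ and $4/\sqrt n$ on $X\setminus S$.
Hence
\[ (1+\epsilon)\sum_{x\in X}f^+(x)\ge\phi(S,w_S,M^+)\ge(1-\epsilon)\phi(S,w_S,M^-)\ge(1-\epsilon)^3\sum_{x\in X}f^-(x) . \]
Since $(1-\epsilon)^3/(1+\epsilon)\ge1-4\epsilon$, we get $4\abs{X\setminus S}/\sqrt n\le4\epsilon\sum_xf^-(x)\le16\epsilon Kn$.
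Thus $\abs{X\setminus S}\le\frac49Kn$ and $\abs S\ge\frac59Kn\ge K/(300\epsilon^2)$.
\end{proof}

\section{Applications}\label{sec:appl}

Both applications in \cite{bbb} benefit from the smaller coresets.

\subsection{Approximation Schemes}

Bl\"omer, Brauer, and Bujna \cite[Section~4.1]{bbb} compute a $(1+\epsilon)$-approximation for $n$ points with arbitrary integer weights in time $Dn^{\cO(K^2/\epsilon)}$.
On their coreset, the base of this power involves $D$ and $\log N$.
On ours it involves neither.

\begin{corollary}
With constant probability, a $(1+\epsilon)$-approximation for fuzzy $K$-means can be computed in time $\cO(\abs XDK\log^3N)+D(2K/\epsilon)^{\cO(K^2/\epsilon)}$.
\end{corollary}
\begin{proof}
Run their algorithm with accuracy $\epsilon'=\epsilon/7$ on an $\epsilon'$-coreset from Theorem~\ref{thm:main}.
On $X$, the approximation ratio is at most $(1+\epsilon')^2/(1-\epsilon')\le1+\epsilon$.
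\end{proof}

\subsection{Insertion-Only Streams}

\begin{corollary}
For a stream of at most $N$ points, one can maintain, with probability at least $1-\delta$, an $\epsilon$-coreset of every prefix while storing $\cO(K\epsilon^{-2}\log^3(N)\log(N/\delta))$ weighted points.
The amortized update time is $\cO(DK\log^3(N/\delta))$.
\end{corollary}
\begin{proof}
We use merge-and-reduce \cite{bs,hpm}.
Let $h=\lceil\log_2N\rceil$, and let $n$ be the size bound of Theorem~\ref{thm:main} for accuracy $\epsilon/(2h)$ and failure probability $\delta/N$.
Every $n$ new points form a set of level $0$.
Two sets of the same level are replaced by a coreset of their union, which belongs to the next level.
There are at most $h+1$ levels, so the errors compound to at most $\epsilon$ and we store $\cO(hn)$ points.
Moving a single mean to infinity shows that an $\epsilon$-coreset has total weight at most $2N$.
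Hence each of the at most $N/n$ reductions takes time $\cO(nDK\log^3(N/\delta))$.
\end{proof}

\section{Discussion and Outlook}

For every fixed fuzzifier, the optimal size of a fuzzy $K$-means coreset made of input points is $\Theta(K/\epsilon^2)$.
The proof also explains why this is smaller than for $K$-means.
Means that are far from a cell act on it through an average instead of a minimum, and averaging does not increase Gaussian complexity.

Three questions remain.
First, the constant in Theorem~\ref{thm:main} must be unbounded as $m\to1$, since the fuzzy cost then tends to the $K$-means cost and the lower bound of \cite{hlw} applies.
We have not optimized this constant, and we do not know its true growth.
Second, Theorem~\ref{thm:lower} needs $S\subseteq X$ and dimension of order $\epsilon^{-2}$, so smaller coresets may exist in low dimension or outside the input.
Third, we do not know whether the logarithmic factors in the runtime can be avoided.

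\end{document}
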